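# Necessary and Sufficient Conditions for Moment Generating Functions under Information Matrix Priors in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Ibrahim (2009) introduced the Information Matrix (IM) prior and its ridge version (IMR) for high dimensional generalized linear models. They gave a sufficient condition, and a different necessary one, for the existence of the moment generating function (MGF). In this article we obtain conditions that are both necessary and sufficient, assuming a known dispersion, a bounded likelihood, and a prior location in the closure of the parameter space. Under the IMR prior, for any link and any design, the prior or posterior MGF exists if and only if the corresponding kernel is integrable near the prior location, and the distribution is then sub-Gaussian. The condition is automatic for an interior location. For designs of full row rank it is equivalent to the finiteness of one-dimensional integrals. For the IM and Jeffreys priors we find the set on which the MGF is finite, up to its boundary, provided the tails of the model have limiting exponential rates. Applications settle the inverse Gaussian case left undecided by Gupta and Ibrahim, correct their conclusion for the gamma posterior, and give the exact MGF domains under the IM prior in logistic and log-linear Poisson regression.

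**Keywords:** Fisher information; g-prior; Jeffreys' prior; Posterior moments; Power counting; Ridge parameter

## 1 Introduction

When the number of covariates $p$ in a regression model exceeds the sample size $n$, the likelihood is flat in some directions, and the existence of posterior summaries depends on the prior. A convenient guarantee that all moments exist is an MGF that is finite near the origin. Ideally, a criterion for this should (i) be necessary as well as sufficient; (ii) apply to any design matrix; (iii) cover the posterior even when the prior is improper; and (iv) say where the MGF is finite.

We study these questions for the priors of Gupta and Ibrahim (2009), hereafter GI. With $I(\beta)$ denoting the Fisher information of a generalized linear model (GLM), these have the form

$$\pi(\beta)\propto |I(\beta)+\lambda I_p|^{1/2}\exp\Big\{-\frac{1}{2c_0}(\beta-\mu_0)'(I(\beta)+\lambda I_p)(\beta-\mu_0)\Big\}. \tag{1.1}$$

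Taking $\lambda>0$ gives the IMR prior, and $\lambda=0$ gives the IM prior, which extends the g-prior of Zellner (1986). Taking $\lambda=0$ and $c_0=\infty$ gives Jeffreys' prior. The main theorem of GI is a one-dimensional sufficient condition for the existence of the IMR prior MGF when the design has rank $n$. They also give a $p$-dimensional necessary condition and a sufficient condition for the posterior. They report that these conditions do not decide the inverse Gaussian model with canonical link.

Most related work concerns Jeffreys' prior. Ibrahim and Laud (1991) gave one-dimensional sufficient conditions for its prior and posterior MGFs. Chen, Ibrahim, and Kim (2008) studied its MGF and tails in binomial regression, and Dowty (2014) bounded its normalizing constant in logistic regression. Michalak and Morris (2016) derived sufficient conditions for posterior MGFs from exponential bounds on the likelihood. Karakuş and Eyüpoğlu (2026) found exact posterior tail indices in binary regression, for independent priors with polynomial tails. The g-priors of Sabanés Bové and Held (2011) and Baragatti and Pommeret (2012) have a precision matrix free of $\beta$, and so avoid the question. We know of no earlier necessary and sufficient criterion for (1.1).

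Theorem 1 below attains (i)–(iv) for the IMR prior, with no growth condition on the link and no rank condition on the design. Theorem 2 treats the IM and Jeffreys priors when the tails have limiting exponential rates. Theorem 3 reduces the local condition in both results to finitely many inequalities when the model has power-law behavior at the boundary.

Two of our tools are borrowed. Expanding the determinant over subsets of rows goes back in this setting to Ibrahim and Laud (1991), and Dowty (2014, Lemma 8) uses it as a two-sided bound. Theorem 3 is a power-counting argument in the tradition of Weinberg (1960), a method also used by Karakuş and Eyüpoğlu (2026). The main new observation is that the exponential factor in (1.1) cancels every singularity of the determinant except those passing through $\mu_0$.

## 2 IM and IMR Priors for Generalized Linear Models

Let $y_1,\dots,y_n$ be independent, with densities $\exp\{w_i(y_i\theta_i-b(\theta_i))\}$ relative to measures $\nu_i$. The known weights $w_i>0$ absorb the dispersion. Let $\theta_i=\theta(x_i'\beta)$, where $\theta(\cdot)$ is defined on an open interval $D$, and let $X$ be the $n\times p$ matrix with rows $x_i'\neq 0$. The parameter space is

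$$B=\{\beta: x_i'\beta\in D,\ i=1,\dots,n\},$$

which we assume is nonempty. For example, $D=\mathbb R$ for the logit link and $D=(0,\infty)$ for power links. The information is $I(\beta)=\sum_i\omega_i(x_i'\beta)x_ix_i'$, where

$$\omega_i=w_i\omega,\qquad \omega(\eta)=\frac{d^2b}{d\theta^2}(\theta(\eta))\Big(\frac{d\theta}{d\eta}\Big)^2 .$$

The following assumptions are in force throughout.

* The function $\omega$ is positive and continuous on $D$.
* The hyperparameters satisfy $\lambda\ge0$ and $0<c_0\le\infty$, and $\mathrm{rank}(X)=p$ if $\lambda=0$.
* The location $\mu_0$ lies in the closure $\bar B$. The default $\mu_0=0$ is a boundary point when $D=(0,\infty)$.
* Each likelihood factor $L_i(\eta)=\exp\{w_i(y_i\theta(\eta)-b(\theta(\eta)))\}$ is bounded on $D$.

The last assumption holds for almost every sample, since $1/L_i\ge\min\{\nu_i(-\infty,y_i],\,\nu_i[y_i,\infty)\}$.

We treat the prior and posterior together, **setting $L_i\equiv1$ for the prior**. Put $\eta_{0i}=x_i'\mu_0$ and $\kappa=\lambda/c_0$, and define

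$$f_i(\eta)=L_i(\eta)\exp\Big\{-\frac{\omega_i(\eta)(\eta-\eta_{0i})^2}{2c_0}\Big\},\qquad g_i(\eta)=\omega_i(\eta)^{1/2}f_i(\eta).$$

The prior or posterior kernel on $B$ is then

$$q(\beta)=|I(\beta)+\lambda I_p|^{1/2}\,e^{-\kappa\|\beta-\mu_0\|^2/2}\prod_{i=1}^n f_i(x_i'\beta).$$

Let $M(t)=\int_B e^{t'\beta}q(\beta)\,d\beta$ and $\mathcal T=\{t:M(t)<\infty\}$. We say that the MGF *exists* if $0$ is an interior point of $\mathcal T$, in which case it equals $M(t)/M(0)$.

### 2.1 Expansion of the kernel

For $S\subset\{1,\dots,n\}$, let $X_S$ consist of the rows indexed by $S$. Expanding a characteristic polynomial in principal minors gives

$$|I(\beta)+\lambda I_p|=\sum_{S\in\mathcal S}\lambda^{p-\#S}\,|X_SX_S'|\prod_{i\in S}\omega_i(x_i'\beta),\tag{2.1}$$

with $0^0=1$. For $\lambda>0$, $\mathcal S$ is the family of all linearly independent sets of rows, including the empty set. For $\lambda=0$, it is the family of bases of $\mathbb R^p$ among the rows. All coefficients in (2.1) are positive. Writing $\asymp$ when a ratio is bounded away from zero and infinity, we therefore have on $B$

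$$q(\beta)\asymp e^{-\kappa\|\beta-\mu_0\|^2/2}\sum_{S\in\mathcal S}\Phi_S(\beta),\qquad \Phi_S(\beta)=\prod_{i\in S}g_i(x_i'\beta)\prod_{i\notin S}f_i(x_i'\beta).\tag{2.2}$$

Each $f_i$ is bounded. When $c_0<\infty$, the inequality $ze^{-z^2/(2c_0)}\le\sqrt{c_0}$ with $z=\omega_i^{1/2}|\eta-\eta_{0i}|$ gives

$$g_i(\eta)\le\frac{\sqrt{c_0}\,\sup L_i}{|\eta-\eta_{0i}|},\tag{2.3}$$

however large $\omega$ may be.

### 2.2 Local integrability

We call $q$ *locally integrable* if it is integrable over every bounded subset of $B$. For $\beta\in\bar B$, let $A(\beta)$ be the set of rows for which $x_i'\beta$ is an endpoint of $D$. Define

$$J_i=\int_{D\cap(\eta_{0i}-1,\ \eta_{0i}+1)}g_i(\eta)\,d\eta .$$

For $c_0<\infty$, (2.3) and continuity show that $J_i<\infty$ whenever $\eta_{0i}\in D$.

**Lemma 1.** *Let $c_0<\infty$.*

*(a) The kernel $q$ is locally integrable if and only if it is integrable over $B\cap U$ for some neighborhood $U$ of $\mu_0$.*

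*(b) This holds if $J_i<\infty$ for all $i$. The converse is true if the rows in $A(\mu_0)$ are linearly independent.*

All proofs are in the Appendix.

## 3 Existence of Prior and Posterior MGFs

### 3.1 The IMR prior

**Theorem 1.** *Let $\lambda>0$ and $c_0<\infty$. For the prior and for the posterior, with any $n$, $p$, $X$ and link, the following are equivalent.*

1. *The MGF exists.*
2. *$M(t)<\infty$ for at least one $t$.*
3. *The kernel $q$ is integrable over $B\cap U$ for some neighborhood $U$ of $\mu_0$.*
4. *The distribution is proper and, for some $K<\infty$,*
$$E\,e^{t'(\beta-\mu_0)}\le K\exp\Big\{\frac{c_0\|t\|^2}{2\lambda}\Big\}\quad\text{for all }t\in\mathbb R^p.\tag{3.1}$$

*These statements hold if*

$$J_i<\infty\quad\text{for } i=1,\dots,n.\tag{3.2}$$

*If the rows in $A(\mu_0)$ are linearly independent, in particular if $\mathrm{rank}(X)=n$, they hold if and only if (3.2) does. If $\mathrm{rank}(X)<p$, the constant $c_0/\lambda$ in (3.1) cannot be reduced.*

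**Corollary 1.1.** *Let $\lambda>0$, $c_0<\infty$ and $\mu_0\in B$. Then the prior and posterior satisfy (3.1) for every link and every design. If $D=\mathbb R$, this holds for every $\mu_0$.*

To compare with GI, substitute $r=\theta(\eta)$ in their condition (3.3). It becomes

$$\int_D e^{-C\eta^2+\tau\eta}\,\omega(\eta)^{1/2}\,d\eta<\infty$$

for a constant $C>0$, and their posterior condition inserts the factor $L_i$. These conditions imply (3.2), but not conversely. For the inverse Gaussian model with identity link, $\omega=\eta^{-3}$ and the displayed integral diverges, while (3.2) holds. Thus Theorem 1 gives the exact condition in the setting of GI, removes their rank assumption from the sufficiency statement, and strengthens the conclusion to (3.1).

Some independence is needed for the necessity of (3.2). Take a Gaussian response, with a link chosen so that $\omega(\eta)=\eta^{-2}\log\log(1/\eta)$ on $D=(0,1/3)$. Let $p=1$, $x_i=w_i=c_0=1$ and $\mu_0=0$. With $s=\log(1/\beta)$, the prior near zero is comparable to $(\log s)^{1/2}s^{-n/2}\,ds$. Hence every $J_i$ is infinite, yet the MGF exists when $n\ge3$.

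For binomial priors, $K$ can be bounded independently of $p$.

**Corollary 1.2.** *Consider the IMR prior, with $\lambda>0$ and $c_0<\infty$, for a binomial model with $w_i$ trials and $D=\mathbb R$. If $s_i=\sup_\eta\omega_i(\eta)(\eta-\eta_{0i})^2$ is finite for each $i$, then (3.1) holds with*

$$K=\prod_{i=1}^n\Big(1+\sqrt{\frac{\pi w_i}{2c_0}}\Big)e^{s_i/(2c_0)}.$$

When $\mu_0=0$, this constant is the same for all $p$, $X$ and $\lambda$.

### 3.2 The IM and Jeffreys priors

If $\lambda=0$ or $c_0=\infty$, then $\kappa=0$ and the Gaussian factor in (2.2) disappears. The tails of the model now matter, and we assume the following.

**(R)** At each infinite end of $D$, the following limits exist in $(-\infty,\infty]$ for every $i$:

$$\alpha_i^\pm=\lim_{\eta\to\pm\infty}\frac{-\log f_i(\eta)}{|\eta|},\qquad \gamma_i^\pm=\lim_{\eta\to\pm\infty}\frac{-\log g_i(\eta)}{|\eta|}.$$

At a finite end we set both rates equal to $\infty$. Let $u_+=\max(u,0)$ and $u_-=\max(-u,0)$, with $\infty\cdot0=0$. Define

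$$h_i(u)=\alpha_i^+u_++\alpha_i^-u_-,\qquad \tilde h_i(u)=\gamma_i^+u_++\gamma_i^-u_-,$$

$$H_S(v)=\sum_{i\in S}\tilde h_i(x_i'v)+\sum_{i\notin S}h_i(x_i'v),\qquad H(v)=\min_{S\in\mathcal S}H_S(v),$$

$$P=\{t:\ t'v<H(v)\text{ for all }v\ne0\}.$$

When $\mathrm{rank}(X)=p$, let $\mathcal V$ be the finite set of unit vectors that are orthogonal to $p-1$ linearly independent rows of $X$.

**Theorem 2.** *Let $\kappa=0$ and assume (R), for the prior or for the posterior. If $q$ is not locally integrable, then $\mathcal T$ is empty. Otherwise,*

$$\mathrm{int}\,\mathcal T=P,\qquad \mathcal T\subset\{t:t'v\le H(v)\text{ for all }v\}.$$

*In particular, the MGF exists if and only if $q$ is locally integrable and $H(v)>0$ for all $v\neq0$. Moreover:*

*(a) If $\mathrm{rank}(X)=p$, only $v\in\mathcal V$ need be checked in the definition of $P$.*

*(b) Suppose $q$ is locally integrable. If $f_ie^{\alpha_i^\pm|\eta|}$ and $g_ie^{\gamma_i^\pm|\eta|}$ stay bounded away from zero as $\eta\to\pm\infty$ whenever the corresponding rate is finite, then $\mathcal T=P$.*

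For the IM prior itself, the criterion can be read off from $\omega$. Suppose that at each infinite end $a=\lim|\eta|\omega(\eta)$ exists in $[0,\infty]$. If $a=0$, suppose also that $r=\lim\{-\log\omega(\eta)\}/|\eta|$ exists in $[0,\infty]$. Call an end *confining* if it is finite or has $a>0$, and *heavy* if it is infinite with $a=r=0$.

**Corollary 2.1.** *Let $\lambda=0$ and $c_0<\infty$. Suppose these limits exist and the prior kernel is locally integrable.*

1. *If neither end is heavy, the prior MGF exists.*
2. *If one end is heavy and the other is confining, it exists if and only if there is no $v\ne0$ with $Xv\ge0$ componentwise.*
3. *In all other cases it does not exist.*

In particular, for a model with an intercept, the prior MGF exists if and only if neither end is heavy. The logit and probit links fall under the first case and the Cauchy link under the third. The gamma model with mean $\log(1+e^\eta)$ falls under the second.

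### 3.3 Behavior at the boundary

Local integrability is automatic if $D=\mathbb R$, and Lemma 1 often decides it otherwise. The next result also covers dependent rows and $c_0=\infty$, under the following assumption.

**(P)** At each finite end $e$ of $D$, every $f_i$ and $g_i$ is either $\asymp|\eta-e|^{s}$ for some real exponent $s$, or is $O(|\eta-e|^N)$ for every $N$.

In the second case we take the exponent to be $\infty$. Denote the exponents of $f_i$ and $g_i$ by $\sigma_i(e)$ and $\tau_i(e)$, respectively.

**Theorem 3.** *Under (P), $q$ is locally integrable if and only if, for every $\beta\in\bar B\setminus B$ and $S\in\mathcal S$,*

$$\mathrm{rank}(X_{A(\beta)})+\sum_{i\in A(\beta)\cap S}\tau_i(x_i'\beta)+\sum_{i\in A(\beta)\setminus S}\sigma_i(x_i'\beta)>0.\tag{3.3}$$

The left side is constant on the relative interior of each face of $\bar B$, so (3.3) is a finite list of inequalities.

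**Corollary 3.1.** *Let $c_0<\infty$ and $D=(0,\infty)$, and suppose $\omega(\eta)\asymp\eta^{-\nu}$ as $\eta\to0$. For any design, the prior kernel fails to be locally integrable if and only if $\nu=2$ and $\mu_0\notin B$.*

### 3.4 Application to specific GLMs

By a *power model* we mean a GLM with mean $m$, variance function $m^\xi$, and link $\eta=m^\zeta$ on $D=(0,\infty)$, where $\zeta\ne0$. The values $\xi=0,1,2,3$ give the Gaussian, Poisson, gamma and inverse Gaussian families. For $v\in\mathcal V$, let $\rho(v)$ be the smallest nonzero value of $|x_i'v|$.

**Theorem 4.**

1. *In a power model with $\lambda>0$ and $c_0<\infty$, the posterior always satisfies (3.1). So does the prior, except when $\xi=2$ and $\mu_0\notin B$, in which case it is improper.*

2. *In a power model with $\lambda=0$ and $c_0<\infty$, the prior MGF exists if and only if $(2-\xi)/\zeta\ge1$. If all $y_i>0$, the posterior MGF exists if and only if $\max\{(1-\xi)/\zeta,\ (2-\xi)/\zeta\}\ge1$.*

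3. *In logistic regression with $\lambda=0$ and $0<c_0\le\infty$,*
$$\mathcal T=\Big\{t:\ t'v<\sum_{i=1}^n\ell_i(x_i'v)+\tfrac12\rho(v)\ \text{ for all }v\in\mathcal V\Big\}.\tag{3.4}$$
*Here $\ell_i=0$ for the prior. For the posterior, $\ell_i(u)=w_i\{(1-y_i)u_++y_iu_-\}$, where $y_i$ is the proportion of successes in $w_i$ trials.*

4. *In Poisson regression with log link, $\lambda=0$ and $c_0<\infty$, (3.4) holds with $\ell_i(u)=\infty$ for $u>0$. For $u\le0$, $\ell_i(u)=0$ for the prior and $\ell_i(u)=w_iy_iu_-$ for the posterior.*

Part 1 settles Theorem 4(iii) of GI. For the inverse Gaussian model with canonical link, both MGFs exist under the IMR prior. (For this link their integral in fact converges when taken over $D$.) Part 2 shows that without the ridge the prior MGF is lost, although the posterior MGF remains.

Part 1 also corrects their Theorem 4(ii), which states that neither MGF exists for the gamma model with canonical link and $\mu_0=0$. The prior is indeed improper, but the posterior MGF is finite everywhere. Existence of the prior MGF is therefore not necessary for that of the posterior when $p>n$.

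By part 3, the logistic IM and Jeffreys priors have the same MGF domain. The largest open ball about the origin in this domain has radius equal to half the smallest nonzero distance from a row of $X$ to a hyperplane spanned by rows. Part 4 shows that zero counts never prevent the Poisson posterior MGF from existing.

## 4 Discussion

Under the IMR prior, the only obstacle to the existence of moments is a singularity at the prior location. It can always be removed by placing $\mu_0$ inside the parameter space, and among power models the default $\mu_0=0$ causes trouble only for the gamma prior. Without the ridge, existence depends on the tails of the model and, in some cases, on the signs attainable by $Xv$.

Some questions remain. Theorem 2 requires (R), and outside case (b) it does not say which boundary points of $P$ belong to $\mathcal T$, although this has no bearing on existence. When the rows in $A(\mu_0)$ are dependent and both (3.2) and (P) fail, the criterion in Theorem 1 is still exact but involves a multivariate local integral. We have not treated an unknown dispersion or hyperpriors on $c_0$ and $\lambda$.

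## Appendix

### A.1 Preliminaries

A *constraint* is a pair $j=(i,e)$, where $e$ is a finite end of $D$. Let $d_j(\beta)=x_i'\beta-e$ for a lower end and $d_j(\beta)=e-x_i'\beta$ for an upper end. Then $B=\{d_j>0\text{ for all }j\}$ and $\bar B=\{d_j\ge0\text{ for all }j\}$.

The *active set* of $\beta\in\bar B$ is $\{j:d_j(\beta)=0\}$. It contains exactly one constraint for each row in $A(\beta)$. For an active set $A$, let $V_A$ be the span of its rows.

Let $\Phi(\beta)=\prod_i\varphi_i(x_i'\beta)$, with each $\varphi_i$ positive and continuous on $D$. Let $\Phi^A$ be the product over the rows of $A$ only. For $\delta$ smaller than the length of $D$, put

$$\psi_{A,\delta}(\beta)=\Phi^A(\beta)\,\mathbf 1\{0<d_j(\beta)<\delta\text{ for all }j\in A\}.$$

This function depends only on the projection of $\beta$ on $V_A$. For $A=\emptyset$ it equals one, and so does its integral over $V_A=\{0\}$.

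Suppose $\beta^*\in\bar B$ has active set $A$. Near $\beta^*$, the set $B$ coincides with $\{d_j>0,\ j\in A\}$, and $\Phi\asymp\Phi^A$. Also, $\max_{j\in A}|d_j(\beta)|$ is a norm of the projection of $\beta-\beta^*$ on $V_A$. Fubini's theorem therefore gives

$$\Phi\text{ is integrable over }B\text{ near }\beta^*\iff\int_{V_A}\psi_{A,\delta}<\infty\text{ for some }\delta>0.\tag{A.1}$$

By compactness, local integrability is the same as integrability near each point of $\bar B$. The next lemma makes this property uniform over $\bar B$.

**Lemma 2.** *Let $\Phi$ be locally integrable. Let $R_i$ be positive continuous functions on $\mathbb R$ such that $\varphi_i/R_i$ is bounded near each infinite end of $D$. Then*

$$\Phi(\beta)\le\psi(\beta)\prod_iR_i(x_i'\beta)\quad\text{on }B,$$

*for a function $\psi\ge0$ whose integrals over unit cubes are uniformly bounded.*

*Proof.* There are finitely many active sets, so a single $\delta$ works in (A.1) for all of them. We claim there is $\delta_1>0$ such that, for each $\beta\in B$, some active set $A$ satisfies

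$$d_j(\beta)<\delta\quad(j\in A),\qquad d_j(\beta)\ge\delta_1\quad(j\notin A).\tag{A.2}$$

If not, choose $\beta_k\in B$ for which this fails with $\delta_1=1/k$. Along a subsequence, $d_j(\beta_k)\to d_j^*\in[0,\infty]$ for every $j$. Let $A=\{j:d_j^*=0\}$, and take $\epsilon>0$ smaller than every nonzero $d_j^*$.

The polyhedron $Q=\{\beta\in\bar B:d_j(\beta)\ge\epsilon\text{ for }j\notin A\}$ contains $\beta_k$ for large $k$. Hence $\sum_{j\in A}d_j$ has infimum zero on $Q$. An affine function that is bounded below on a polyhedron attains its infimum, and here a minimizer has active set exactly $A$. Thus $A$ is an active set, and it satisfies (A.2) at $\beta_k$ with $\delta_1=1/k$ for large $k$. This contradiction proves the claim.

Now fix $\beta\in B$ and choose $A$ as in (A.2). For a row outside $A$, the value $x_i'\beta$ is at least $\delta_1$ from every finite end, so $\varphi_i\le CR_i$ there. For a row of $A$, it lies in a fixed bounded set, so $R_i\ge1/C$. Hence $\Phi\le C^n\psi_{A,\delta}\prod_iR_i$, with $C$ free of $\beta$.

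Take $\psi=C^n\sum_A\psi_{A,\delta}$. By Fubini's theorem, the integral of $\psi_{A,\delta}$ over any unit cube is at most $p^{p/2}\int_{V_A}\psi_{A,\delta}$. ∎

### A.2 Proof of Lemma 1

(a) Only sufficiency needs proof. By (2.2), each $\Phi=\Phi_S$ is integrable near $\mu_0$. Fix $\beta^*\in\bar B$ with $\beta^*\ne\mu_0$, and let $A$ be the set of constraints active at both $\mu_0$ and $\beta^*$. Every point of the open segment between them has active set $A$. Applying (A.1) at such a point close to $\mu_0$ gives $\int_{V_A}\psi_{A,\delta}<\infty$ for some $\delta$.

If row $i$ has no constraint in $A$, then $x_i'\beta^*$ either lies in $D$ or is an end different from $\eta_{0i}$. In both cases $f_i$ and $g_i$ are bounded near this value, by continuity or by (2.3). So $\Phi\le C\psi_{A,\delta}$ on $B$ near $\beta^*$, and $\Phi$ is integrable there.

(b) If all $J_i$ are finite, then by (2.3) each $g_i$ is integrable over bounded subsets of $D$. We have $\Phi_S\le C\prod_{i\in S}g_i(x_i'\beta)$, and the forms $x_i'\beta$, $i\in S$, can be completed to a linear coordinate system. Hence each $\Phi_S$ is locally integrable.

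Conversely, let $q$ be locally integrable and let the rows in $A(\mu_0)$ be independent. Some $S\in\mathcal S$ contains them all. For $\Phi=\Phi_S$ and $\beta^*=\mu_0$, the integral in (A.1) is a positive constant times

$$\prod_{i\in A(\mu_0)}\int_{D\cap(\eta_{0i}-\delta,\ \eta_{0i}+\delta)}g_i(\eta)\,d\eta .$$

Each factor is positive, so each is finite, and $J_i<\infty$ for $i\in A(\mu_0)$ by (2.3). The remaining $J_i$ are finite because $\eta_{0i}\in D$. ∎

### A.3 Proof of Theorem 1 and its corollaries

The implications $4\Rightarrow1\Rightarrow2\Rightarrow3$ are immediate. Assume statement 3. By Lemma 1, every $\Phi_S$ is locally integrable. By (2.3), $f_i$ and $g_i$ are bounded near infinite ends, so Lemma 2 applies with $R_i=1$.

Thus $q\le\psi\,e^{-\kappa\|\beta-\mu_0\|^2/2}$, where $\psi$ has uniformly bounded integrals over unit cubes. Completing the square,

$$e^{-t'\mu_0}M(t)\le e^{\|t\|^2/(2\kappa)}\int\psi(\beta)\,e^{-\kappa\|\beta-\mu_0-t/\kappa\|^2/2}\,d\beta .$$

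Summing over a grid of unit cubes centered at $\mu_0+t/\kappa$ bounds the last integral uniformly in $t$. Since $M(0)>0$, statement 4 follows. The assertions about (3.2) are Lemma 1(b).

Finally, let $t\ne0$ satisfy $Xt=0$. The set $B$, and every factor of $q$ other than the Gaussian one, are invariant under translation along $t$. So $t'\beta$ is exactly $N(t'\mu_0,\|t\|^2/\kappa)$, and $c_0/\lambda$ cannot be reduced. Corollary 1.1 follows because $\mu_0\in B$ implies (3.2). ∎

For Corollary 1.2, let $m(\eta)$ be the success probability. It is monotone, so

$$\int g_i\,d\eta\le\sqrt{w_i}\int_0^1\{m(1-m)\}^{-1/2}dm=\pi\sqrt{w_i}.$$

Bound the square root of (2.1) by the sum of the square roots of its terms, and use $f_i\le1$ for $i\notin S$. In the term indexed by $S$, complete the square as above and bound the Gaussian factor by one along the span of the rows in $S$. Integration over that span has Jacobian $|X_SX_S'|^{-1/2}$, and integration over its orthogonal complement gives $(2\pi/\kappa)^{(p-\#S)/2}$. Hence

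$$e^{-t'\mu_0-\|t\|^2/(2\kappa)}M(t)\le\sum_{S\in\mathcal S}(2\pi c_0)^{(p-\#S)/2}\prod_{i\in S}\pi\sqrt{w_i}\le(2\pi c_0)^{p/2}\prod_{i=1}^n\Big(1+\sqrt{\frac{\pi w_i}{2c_0}}\Big).$$

On the other hand, $|I(\beta)+\lambda I_p|\ge\lambda^p$ and $f_i\ge e^{-s_i/(2c_0)}$ give $M(0)\ge(2\pi c_0)^{p/2}\prod_ie^{-s_i/(2c_0)}$. Dividing completes the proof. ∎

### A.4 Proof of Theorem 2 and Corollary 2.1

If $q$ is not locally integrable, then $M\equiv\infty$. Assume from now on that it is.

*Convergence.* Fix $t\in P$ and $S\in\mathcal S$. Replace every rate $z$ by $\min(z,N)-1/N$, obtaining functions $h_i^N$, $\tilde h_i^N$ and $H_S^N$. These are finite, continuous and positively homogeneous, and $H_S^N$ increases to $H_S$ pointwise.

The open sets $\{v:H_S^N(v)>t'v+1/N\}$ increase with $N$ and cover the unit sphere. By compactness, for some $N$,

$$H_S^N(\beta)\ge t'\beta+\|\beta\|/N\quad\text{for all }\beta .$$

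By (R), Lemma 2 applies to $\Phi_S$ with $R_i=e^{-\tilde h_i^N}$ for $i\in S$ and $R_i=e^{-h_i^N}$ otherwise. It yields

$$e^{t_1'\beta}\Phi_S(\beta)\le\psi(\beta)\exp\{-(1/N-\|t_1-t\|)\|\beta\|\},$$

which is integrable when $\|t_1-t\|<1/N$. Since $\mathcal S$ is finite, $P\subset\mathrm{int}\,\mathcal T$.

*Divergence.* Suppose $v\ne0$ and $H_S(v)<\infty$. For each row with $x_i'v\neq0$, the end of $D$ toward which $s\,x_i'v$ moves as $s\to\infty$ has a finite rate, and so is an infinite end. Take a small closed $(p-1)$-dimensional disc $W\subset B$ orthogonal to $v$ (a point if $p=1$). The tube $\{\beta_1+sv:\beta_1\in W,\ s\ge0\}$ then lies in $B$.

On this tube, the rows with $x_i'v=0$ contribute factors bounded away from zero and infinity. By (R),

$$\log\{e^{t'(\beta_1+sv)}\Phi_S(\beta_1+sv)\}=s\{t'v-H_S(v)\}+o(s),\tag{A.3}$$

uniformly in $\beta_1\in W$. Hence $M(t)=\infty$ whenever $t'v>H(v)$ for some $v$.

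If $t\notin P$, then $t'v\ge H(v)$ for some $v\ne0$, so $t+\epsilon v\notin\mathcal T$ for all $\epsilon>0$. Thus $\mathrm{int}\,\mathcal T=P$. Under the hypothesis of (b), the remainder in (A.3) is bounded below, so $M(t)=\infty$ also when $t'v=H(v)$. This proves (b).

*Part (a).* Given $v\ne0$, consider the closed cone of vectors $u$ such that each $x_i'u$ is zero or has the same sign as $x_i'v$. As $\mathrm{rank}(X)=p$, this polyhedral cone contains no line, and its extreme rays are spanned by elements of $\mathcal V$. Write $v=\sum_lc_lv_l$ with $c_l>0$ and $v_l\in\mathcal V$ in the cone. There is no cancellation in $x_i'v=\sum_lc_lx_i'v_l$, so $H_S(v)=\sum_lc_lH_S(v_l)$, infinite values included. Therefore $t'v_l<H(v_l)$ for all $l$ implies $t'v<H_S(v)$ for every $S$. ∎

For Corollary 2.1, we compute the rates at an infinite end. If $0<a<\infty$, then $\alpha_i=\gamma_i=w_ia/(2c_0)$. If $a=\infty$, both rates are infinite. For $\gamma_i$ this follows from

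$$g_i\le C|\eta-\eta_{0i}|^{-1}\exp\{-\omega_i(\eta-\eta_{0i})^2/(4c_0)\},$$

which is a consequence of (2.3) with $2c_0$ in place of $c_0$. If $a=0$, then $\alpha_i=0$ and $\gamma_i=r/2$. So (R) holds, and all rates are nonnegative.

If neither end is heavy, every $\gamma_i^\pm$ is positive. Each basis contains a row with $x_i'v\neq0$, so $H(v)>0$ for $v\ne0$.

Otherwise we may assume by symmetry that the upper end is heavy. If the lower end is confining, then $H(v)=0$ exactly when $Xv\ge0$. If it is not, every $\alpha_i^\pm$ vanishes. For any basis $S$, the solution of $X_Sv=(1,\dots,1)'$ then has $H_S(v)=0$. Theorem 2 gives the three cases. ∎

### A.5 Proof of Theorem 3 and Corollary 3.1

Fix $S$. For $j=(i,e)$, let $\epsilon_j=\tau_i(e)$ if $i\in S$ and $\epsilon_j=\sigma_i(e)$ otherwise. For a nonempty active set $A$, the left side of (3.3) is

$$\Delta_A=\dim V_A+\sum_{j\in A}\epsilon_j .$$

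Let $\beta^*$ have active set $A$, and suppose its exponents are finite. Define

$$G(r)=\int\prod_{j\in A}d_j(\beta^*+u)^{\epsilon_j}\,du,$$

the integral being over $u\in V_A$ with $r\le\|u\|\le2r$ and $d_j(\beta^*+u)>0$ for all $j\in A$. This region has interior points because $B$ is nonempty, so $G(r)>0$. Since $d_j(\beta^*+u)$ is linear in $u$ for $j\in A$,

$$G(2^{-k}r)=2^{-k\Delta_A}G(r).\tag{A.4}$$

If $\Delta_A\le0$ for some $A$, then all exponents in $A$ are finite and $\Phi_S\asymp\prod_{j\in A}d_j^{\epsilon_j}$ near $\beta^*$. The sum of (A.4) over $k\ge0$ diverges, so $\Phi_S$ is not locally integrable.

Conversely, suppose all $\Delta_A>0$. Replace infinite exponents by finite ones large enough to preserve these inequalities. On bounded subsets of $B$ we then have $\Phi_S\le C\Psi$, where $\Psi=\prod_jd_j^{\epsilon_j}$.

We show by induction on $\#A$ that $\Psi$ is integrable near every point with active set $A$. The case $A=\emptyset$ is clear. Otherwise, for small $r$, consider the compact set

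$$\bar B\cap\{\beta^*+u:u\in V_A,\ r\le\|u\|\le2r\}.$$

Its points have active sets properly contained in $A$, since a nonzero $u\in V_A$ cannot be orthogonal to all rows of $A$. By the induction hypothesis, $\Psi$ is integrable over $B$ in a neighborhood of this set. Near $\beta^*$ we have $\Psi\asymp\prod_{j\in A}d_j^{\epsilon_j}$, which is constant along $V_A^\perp$, so Fubini's theorem gives $G(r)<\infty$. The sum of (A.4) now converges, and (A.1) completes the induction. ∎

For Corollary 3.1, suppose $\eta_{0i}=0$. Near zero, $g_i\le C\eta^{-\nu/2}\exp(-\eta^{2-\nu}/C)$, which is integrable if $\nu\ne2$. So all $J_i$ are finite if $\nu\neq2$ or $\mu_0\in B$, and Lemma 1 applies.

Now let $\nu=2$ and $\mu_0\notin B$. Rows in $A(\mu_0)$ have $\sigma_i(0)=0$ and $\tau_i(0)=-1$, and the other rows have infinite exponents. Choose $S\in\mathcal S$ containing a maximal independent subset of $A(\mu_0)$. The left side of (3.3) at $\beta=\mu_0$ is then zero. ∎

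### A.6 Proof of Theorem 4

*Part 1.* In a power model, $\omega(\eta)=\zeta^{-2}\eta^{-\nu}$ with $\nu=2-(2-\xi)/\zeta$. So $\nu=2$ exactly when $\xi=2$, and the statement about the prior follows from Corollary 3.1 and Theorem 1.

For $\xi\ne2$, the posterior kernel is locally integrable because the $L_i$ are bounded. For $\xi=2$ we have $y_i>0$ and

$$L_i\propto(m^{-1}e^{-y_i/m})^{w_i}=O(\eta^{w_i/|\zeta|})\quad\text{as }\eta\to0 .$$

Hence $g_i=O(\eta^{w_i/|\zeta|-1})$ and $J_i<\infty$. Thus the posterior kernel is locally integrable for every $\lambda\ge0$, and Theorem 1 applies when $\lambda>0$.

*Part 2.* The lower end is finite. The upper end is confining if $(2-\xi)/\zeta\ge1$, and is heavy otherwise. In the first case $\xi\ne2$, so the prior kernel is locally integrable and Corollary 2.1 gives existence. In the second case, any $v\in B$ has $Xv>0$ and $H(v)=0$, so the prior MGF does not exist.

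For the posterior,

$$-\log L_i=w_i\int_{y_i}^{m}(s-y_i)s^{-\xi}\,ds+\text{constant},\qquad m=\eta^{1/\zeta}.$$

Let $\eta\to\infty$. If $\zeta>0$, then $m\to\infty$, and this expression is asymptotic to $w_im^{2-\xi}/(2-\xi)$ for $\xi<2$ and is $O(\log\eta)$ otherwise. If $\zeta<0$, then $m\to0$, and it is asymptotic to $w_iy_im^{1-\xi}/(\xi-1)$ for $\xi>1$ and is $O(\log\eta)$ otherwise.

So $-\log L_i/\eta$ has a limit in $[0,\infty]$, which is positive exactly when the maximum in part 2 is at least one. The posterior rates at the upper end are the prior rates plus this limit. They are all positive if the maximum is at least one, and all zero otherwise. Theorem 2 gives existence in the first case. In the second, $H(v)=0$ for $v\in B$, and the MGF does not exist.

*Parts 3 and 4.* Here $D=\mathbb R$, so local integrability is automatic. In the logistic model, $\omega\asymp e^{-|\eta|}$ and $\omega(\eta)(\eta-\eta_{0i})^2$ is bounded. Hence

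$$f_i\asymp e^{-\ell_i(\eta)},\qquad g_i\asymp e^{-\ell_i(\eta)-|\eta|/2}.$$

In the Poisson model, $\omega=e^\eta$. The same relations hold as $\eta\to-\infty$, and both rates at $+\infty$ are infinite. In both models, therefore, Theorem 2(b) applies and

$$H(v)=\sum_{i=1}^n\ell_i(x_i'v)+\frac12\min_{S\in\mathcal S}\sum_{i\in S}|x_i'v| .$$

Let $v\in\mathcal V$. Every basis contains a row not orthogonal to $v$, so the minimum is at least $\rho(v)$. It equals $\rho(v)$ for the basis formed by $p-1$ independent rows orthogonal to $v$ and a row attaining $\rho(v)$. Theorem 2(a) now gives (3.4). ∎
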